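# Tight Runtime Bounds and Leading Constants for Evolutionary NAS on Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary neural architecture search (ENAS) designs neural networks by mutation and selection, but few tight runtime guarantees are known for it. Lv et al. (2025) introduced the benchmark MCC, with $M$ classes and $r$ regions of each shape per class, and stated the bounds $O(rM\ln(rM))$ and $\Omega(rM\ln M)$ for the (1+1)-ENAS algorithm. We prove that the expected runtime is $\Theta(M(r+\ln M))$ for all four of their mutation operators. This improves the upper bound and shows that the lower bound is false when both $r$ and $M$ grow. For $r=o(\ln M)$ we also determine the leading constant. It is the same for one-bit and bit-wise mutation, and with local inner-level mutation it lies between $5.21$ and $27/5$. Finally, raising the bit-wise mutation rate by a factor $\chi$ divides the leading term by $\chi$. Bit-wise mutation can therefore beat one-bit mutation by an unbounded factor.

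## 1. Introduction

ENAS applies evolutionary algorithms (EAs) to the choice of a neural architecture. Its designer has to decide how many parts of an architecture a mutation should change. Runtime analysis addresses this question by counting the fitness evaluations needed to reach an optimum. Since competing operators often have runtimes of the same order, a comparison usually requires leading constants.

Runtime analysis of neuroevolution began with Fischer et al. (2023; 2024), who optimized the parameters of fixed networks. Lv et al. (2024) let the architecture evolve and proved a linear runtime on a binary classification problem. The work closest to ours is that of Lv et al. (2025), who introduced MCC and a search space of $M-1$ cells. Their Theorems 4.1–4.4 state the bounds $O(rM\ln(rM))$ and $\Omega(rM\ln M)$ for one-bit and bit-wise mutation, and on this basis they recommend the simpler one-bit operator. We know of no later improvement of these bounds.

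More is known on classical benchmarks. Doerr et al. (2016) used exponential potentials to prove a runtime of $\Theta(n(r+\log n))$ for unit-step mutation on $r$-valued OneMax. Witt (2013) showed that the (1+1)-EA with rate $\chi/n$, for constant $\chi$, needs $(1\pm o(1))(e^\chi/\chi)\,n\ln n$ evaluations on linear functions. The factor $e^\chi$ is the cost of damaging positions that are already correct. Neither result covers MCC, where each cell moves on infinite plateaus and can trade one kind of error for another.

Our contributions are as follows.

1) We prove that the expected runtime on MCC is $\Theta(M(r+\ln M))$, uniformly in $r$ and $M$ (**Corollary 4.3**). For $r=M$, for example, it is $\Theta(M^2)$, whereas the earlier statements give $\Theta(M^2\ln M)$.

2) We prove upper and lower bounds with the same leading term $M\ln M/(\chi\lambda_r)$ (**Theorems 4.1 and 4.2**). Here $\chi$ is the expected number of mutated cells and $\lambda_r$ is a spectral constant of a single cell. For local mutation, $\lambda_r=5/27+O(1/r)$.

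3) We compare the operators (**Section 5**). The factor $e^\chi$ is absent from the leading term because solved cells accumulate redundant blocks that protect them. For fixed $r$, a suitable bit-wise rate achieves $\Theta(M\ln M/\ln\ln M)$, while one-bit mutation needs $\Theta(M\ln M)$.

The proofs use additive and variable drift (He & Yao, 2001; Johannsen, 2010), exponential potentials as in Doerr et al. (2016), and the entropy method for random walks (Kaimanovich & Vershik, 1983; Benjamini et al., 2015). That neutral evolution can create robustness is known from population models (van Nimwegen et al., 1999).

## 2. Preliminaries

This section recalls the model of Lv et al. (2025), with the mutation rate as an added parameter.

### 2.1. Considered Neural Architectures

Let $M,r\ge2$ and $k=M-1$. An architecture $x=(x^1,\dots,x^k)$ consists of $k$ cells. The *state* of a cell is a triple $z=(a,b,c)\in\mathbb N_0^3$ that counts its blocks of types $\mathsf A$, $\mathsf B$ and $\mathsf C$. These blocks recognize segments, sectors and triangles, respectively. We call cells $1,\dots,k-1$ *ordinary* and cell $k$ the *last* cell.

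### 2.2. ENAS Algorithm

The (1+1)-ENAS algorithm draws all initial block counts independently and uniformly from $\{1,\dots,s\}$. Each generation creates one offspring, which replaces the parent unless its fitness is smaller. Mutation has two levels.

The outer level selects cells. *One-bit* mutation selects one cell uniformly, and in this case we put $\chi=1$. *Bit-wise* mutation selects each cell independently with probability $\chi/k$, where $1\le\chi\le\sqrt k$. Lv et al. use $\chi=1$.

The inner level applies $K$ random operations to each selected cell, independently across cells. *Local* mutation has $K=1$, and *global* mutation has $K\sim\mathrm{Pois}(1)$. Each of the three additions and three deletions of a block has probability $1/9$. Each of the six modifications $\mathsf X\to\mathsf Y$, which turn a block into one of another type, has probability $1/18$. An operation on an absent block does nothing.

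Let $p=\chi/k$ be the probability that a given cell is selected. Let $\omega$ be the conditional probability that no other cell is then selected. For one-bit mutation or $k=1$ we have $\omega=1$. Otherwise, $\chi^2\le k$ gives
$$\omega=(1-p)^{k-1}\ge e^{-\chi(k-1)/(k-\chi)}\ge e^{-\chi-1}.$$

Let $Q(z,y)$ be the probability that the inner level turns $z$ into $y$. Every effective operation has an inverse of the same probability. Hence $Q$ is symmetric, also conditionally on $K$. A mutation consists of exactly one prescribed addition with probability at least $q:=1/(9e)$. For a kernel such as $Q$, we write $Qf(z)=\sum_yQ(z,y)f(y)$.

## 3. The Multiclass Classification Problem

### 3.1. Fitness Function

MCC divides the unit disk into $n=2rM$ sectors. Each consists of a triangle of area $\mathrm{Ar_{tri}}=\frac12\sin\frac{2\pi}n$ and a segment of area $\mathrm{Ar_{seg}}=\frac\pi n-\mathrm{Ar_{tri}}$. Each class owns $r$ sectors, $r$ triangles and $r$ segments.

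Write $y^+=\max\{y,0\}$. The *loss* of an ordinary cell is the pair $(u,v)$, where
$$u=(2r-b-c)^+,\qquad v=(2r-a-\min\{b,r\})^+ .$$
For the last cell, the penalty $(\min\{b-r,\,r-c\})^+$ is added to $v$. Let $U$ and $V$ be the sums of $u$ and $v$ over all cells. The fitness function of Lv et al. (2025, Lemma 3.2), on which their runtime theorems are based, is
$$\mathcal F(x)=1-(\mathrm{Ar_{tri}}\,U+\mathrm{Ar_{seg}}\,V)/\pi .$$
A cell is *solved* if its loss is $(0,0)$, and $x$ is optimal if all cells are solved. Losses are compared lexicographically.

**Lemma 3.1.**

(a) An offspring is accepted if and only if $(U,V)$ does not increase lexicographically.

(b) We have $0\le u,v\le2r$. One operation changes $u$ by at most $1$ and $v$ by at most $2$.

(c) In every unsolved state, some addition lowers $u$ or $v$ and raises neither.

(d) Additions keep a solved cell solved. In an ordinary cell they never raise $u$ or $v$.

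*Proof.* A positive penalty requires $b>r$, and then both parts of $v$ are at most $r$. An operation changes each of $a$, $b$, $c$, $a+b$ and $b+c$ by at most one. This gives (b).

For (a), put $\vartheta=2\pi/n\le\pi/4$. Then $n\,\mathrm{Ar_{seg}}\le n\vartheta^3/12<0.42\,\vartheta$, while $\mathrm{Ar_{tri}}\ge\frac\vartheta2(1-\vartheta^2/6)>0.44\,\vartheta$. Since $0\le V<n$, the claim follows.

For (c), add $\mathsf C$ if $u>0$. If $u=0$, the penalty equals $(r-c)^+$, so adding $\mathsf A$ or $\mathsf C$ works.

For (d), the solved states are given by $a\ge r$, $a+b\ge2r$ and $b+c\ge2r$, together with $c\ge r$ for the last cell. The second claim is immediate from the formulas. ∎

### 3.2. Search Space Partition

We partition the states of a cell into *plateaus* of equal loss. A *solitary step* from $z$ draws $y\sim Q(z,\cdot)$ and moves to $y$ unless $y$ has larger loss. Let $P$ be its kernel, which depends on whether the cell is ordinary or last. Let $\gamma(z)$ be the probability that the step lowers the loss. By Lemma 3.1(c), $\gamma\ge q$ on unsolved states.

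**Definition 3.2 (Escape rate).** For unsolved states $z,y$ of an ordinary cell, let $R(z,y)=P(z,y)$ if they lie on the same plateau, and $R(z,y)=0$ otherwise. The kernel $R$ is symmetric and nonnegative, with row sums $1-\gamma(z)$. The *escape rate* is
$$\lambda_r=1-\|R\|=1-\sup_{\psi}\frac{\langle\psi,R\psi\rangle}{\langle\psi,\psi\rangle}.$$
Here $\|R\|$ is the operator norm on $\ell^2$, and $\psi$ ranges over nonzero, nonnegative, finitely supported functions.

The escape rate depends only on $r$ and the inner-level mutation. The following estimates are proved in **Appendix A.1**.

**Lemma 3.3.** For local mutation,
$$\frac5{27}\le\lambda_r\le\frac5{27}\Big(1+\frac2{15r+27}\Big).$$
For global mutation, $q\le\lambda_r\le1/6$. In both cases $q\le\lambda_r<1/5$.

## 4. Runtime Analysis

Let $x_t$ be the solution after $t$ generations, and let $T$ be the first time at which it is optimal. All results in this section hold for both outer-level and both inner-level mutations.

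### 4.1. Upper and Lower Bounds

**Theorem 4.1 (Upper bound).** For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all $M,r,\chi$ and every initial solution,
$$\mathbb E[T]\le(1+\varepsilon)\frac{M\ln M}{\chi\lambda_r}+C_\varepsilon e^{7\chi}rM .$$

**Theorem 4.2 (Lower bound).** For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all $M,r,\chi$ and $s\le r$,
$$\mathbb E[T]\ge\max\Big\{\frac{(r-1)(M-1)}\chi,\ (1-\varepsilon)\frac{M\ln M}{\chi\lambda_r}-C_\varepsilon e^{7\chi}rM\Big\}.$$

**Corollary 4.3.** For $s\le r$ and constant $\chi$, we have $\mathbb E[T]=\Theta(M(r+\ln M))$.

*Proof.* Take $\varepsilon=1/2$. Theorem 4.1 and Lemma 3.3 give the upper bound. The first bound in Theorem 4.2 gives $rM=O(\mathbb E[T])$, and the second then gives $M\ln M=O(\mathbb E[T])$. ∎

Thus the bound $\Omega(rM\ln M)$ of Lv et al. (2025), stated for $s=r$, fails whenever $r$ and $M$ both tend to infinity. It remains true if either is fixed. Their Appendix C.1 uses the inequality $1-(1-(1-1/k)^t)^{k/r}\ge1-1/e$ with $t=r(k-1)\ln k$. For $k\ge2$, however, the left side is at most $(k/r)(1-1/k)^t\le k^{1-r/2}/r$.

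The idea of our proofs is that a cell making only solitary steps would leave its slowest plateau at rate $p\lambda_r$, so the slowest of $k$ cells would need about $\ln k/(p\lambda_r)$ generations. Under bit-wise mutation, other cells interfere with these steps. Section 4.2 bounds the total interference over a run. Sections 4.3 and 4.4 use potentials whose drift is that of solitary steps, up to an error controlled by the interference.

We write $\lambda=\lambda_r$. The letter $C$ denotes constants that depend at most on $\varepsilon$ and may change between occurrences. It suffices to treat $\varepsilon\le1/200<q/8$ and to obtain factors $1\pm O(\varepsilon)$. We may also replace $M\ln M$ by $k\ln k$, as they differ by at most $M$.

There are finitely many fitness values, and each generation before $T$ improves the fitness with probability at least $p\omega q$. Hence $\mathbb E[T]<\infty$. For a bounded function $Z$, define the drift $\Delta Z(x)=\mathbb E[Z(x_{t+1})-Z(x_t)\mid x_t=x]$. Every stopping time $\tau\le T$ then satisfies
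$$\mathbb E[Z(x_T)-Z(x_\tau)]=\mathbb E\sum_{\tau\le t<T}\Delta Z(x_t).\tag{1}$$

### 4.2. Interference Between Cells

Let $N$ be the number of unsolved cells. Put $h(z)=1$ for unsolved $z$. For solved $z$, let $h(z)$ be the probability that a sample from $Q(z,\cdot)$ is unsolved. Let $H=\sum_mh(x^m)$, and write $N_t,H_t$ for the values at time $t$.

Suppose that cell $m$ is selected. Call the generation *quiet for $m$* if every other selected cell is solved and is mutated into a solved state. Conditionally on the selection of $m$, Lemma 3.1(a) and union bounds give two facts.

- **(I1)** Quietness is independent of the mutation of cell $m$, and its probability is at least $\max\{\omega,1-pH\}$. In a quiet generation, cell $m$ makes a solitary step.
- **(I2)** Let cell $m$ be solved. The event that an unsolved cell is also selected is independent of the mutation of $m$ and has probability at most $pN$. Outside this event, either the generation is quiet or the offspring is rejected, so cell $m$ stays solved.

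**Lemma 4.4.** We have $\mathbb E\sum_{t<T}pN_t\le160\,\chi^2rk/(\omega q)^2$.

*Proof.* Let $G=\Lambda U+V$ with $\Lambda=20\chi^2/(\omega q)$. Let $S$ be the number of selected cells and $\bar K$ the total number of operations in a generation.

The value of $G$ can rise only if $U$ falls, which requires an unsolved cell to be selected. The rise is then at most $2\bar K-\Lambda\le\bar K^2/\Lambda$. Given that a particular cell is selected,
$$\mathbb E[\bar K^2]\le2\,\mathbb E[S^2]\le2\big(\chi+(1+\chi)^2\big)\le10\chi^2 .$$
So rises contribute at most $10\chi^2pN/\Lambda=pN\omega q/2$ to the drift.

With probability at least $pN\omega q$, an unsolved cell is selected alone and receives the addition of Lemma 3.1(c). This lowers $G$ by at least one. Therefore $\Delta G\le-pN\omega q/2$. Apply (1) with $0\le G\le4rk\Lambda$. ∎

Next we show that a solved cell becomes hard to damage.

**Lemma 4.5.** There is an absolute constant $C_0\ge1$ such that, for every solved state $z_0$ of any cell and every integer $L\ge1$,
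$$\frac1L\sum_{j=0}^{L-1}P^jh(z_0)\le C_0L^{-1/3}.$$

*Proof.* Let $\mathcal O$ be the set of solved states. On $\mathcal O$, the kernel $P$ is stochastic and symmetric. Let $\mu_j=P^j(z_0,\cdot)$, and let $\mathrm{Ent}$ denote Shannon entropy.

After at most $L$ steps, each coordinate has expected absolute displacement at most $L$. By Gibbs' inequality, its entropy is at most $1+\ln\sum_{i\in\mathbb Z}e^{-|i|/L}\le1+\ln(2L+1)$. The increments $d_j=\mathrm{Ent}(\mu_{j+1})-\mathrm{Ent}(\mu_j)$ therefore satisfy
$$\sum_{j<L}d_j\le3+3\ln(2L+1).\tag{2}$$

By symmetry, $\mu_{j+1}(y)P(z,y)$ is a probability distribution on pairs $(z,y)\in\mathcal O^2$. The relative entropy of $\mu_j(z)P(z,y)$ with respect to it equals $d_j$. Pinsker's inequality gives
$$\sum_{z,y\in\mathcal O}P(z,y)\,|\mu_j(z)-\mu_{j+1}(y)|\le\sqrt{2d_j}.$$
Let $\mathbf e$ be a standard unit vector and $z\in\mathcal O$. By Lemma 3.1(d) and symmetry, both $z$ and $z+2\mathbf e$ move to $z+\mathbf e$ with probability at least $q$. Hence $\sum_{z\in\mathcal O}|\mu_j(z)-\mu_j(z+2\mathbf e)|\le\sqrt{2d_j}/q$. Combining the three directions, we obtain for $\mathbf d=(2,2,2)$
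$$\sum_{z\in\mathcal O}|\mu_j(z)-\mu_j(z+\mathbf d)|\le3\sqrt{2d_j}/q .$$

The sets $\mathcal O_i=\mathcal O+i\mathbf d$, $i\ge0$, decrease to the empty set, and
$$\mu_j(\mathcal O_i\setminus\mathcal O_{i+1})=\sum_{z\in\mathcal O_i}\big(\mu_j(z)-\mu_j(z+\mathbf d)\big)\le3\sqrt{2d_j}/q .$$
A state in $\mathcal O_i$ stays solved under at most $2i$ operations, so $h\le\Pr(K>2i)$ there. Since $\sum_{i\ge0}\Pr(K>2i)\le\mathbb E[K]=1$, we get $P^jh(z_0)\le3\sqrt{2d_j}/q$. By Cauchy–Schwarz and (2), the average over $j<L$ is $O(\sqrt{\ln(2L+1)/L})=O(L^{-1/3})$. ∎

**Lemma 4.6 (Total interference).** There is an absolute constant $C$ such that, for every $\delta\in(0,1]$ and every initial solution,
$$\mathbb E\sum_{t<T}pH_t\le\delta\,\mathbb E[T]+C\delta^{-3}\chi^6e^{6\chi}rk .$$

*Proof.* Let $L=\lceil(C_0\chi/(\delta\omega))^3\rceil$ and $\eta=C_0L^{-1/3}\le\delta\omega/\chi$. On solved states, define
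$$g=\frac1L\sum_{i=0}^{L-1}\sum_{j=0}^{i-1}P^jh\in[0,L].$$
Lemma 4.5 gives $Pg-g=\frac1L\sum_{i<L}P^ih-h\le\eta-h$. On unsolved states, put $g=L$.

The value of $g$ at an unsolved cell cannot rise. At a solved cell, (I1) and (I2) bound its drift by $p(\eta-\omega h+pNL)$. Thus $\Gamma=\sum_mg(x^m)\in[0,kL]$ satisfies
$$\Delta\Gamma\le\chi\eta-\omega p(H-N)+\chi L\,pN .$$
By (1),
$$\omega\,\mathbb E\sum_{t<T}pH_t\le kL+\delta\omega\,\mathbb E[T]+(1+\chi L)\,\mathbb E\sum_{t<T}pN_t .$$
Divide by $\omega$, and apply Lemma 4.4 and $\omega\ge e^{-\chi-1}$. ∎

### 4.3. The Upper Bound

We use exponential weights that also account for the position of a cell within its plateau. They are constructed in **Appendix A.2**.

**Lemma 4.7.** There is a constant $C_1$, depending only on $\varepsilon$, such that each cell has a weight function $f$ with the following properties.

(a) On solved states, $f=0$ and $Qf\le C_1\sqrt h$.

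(b) On unsolved states, $1\le f\le C_1^r$ and $Qf\le C_1f$.

(c) For ordinary cells, $Pf\le(1-\lambda+2\varepsilon)f$. For all cells, $Pf\le(1-q/2)f$.

*Proof of Theorem 4.1.* Let $\Phi=\sum_mf(x^m)\ge N$ and $\Phi^*=C_1^r/\varepsilon$. Define the nondecreasing function
$$\kappa(y)=\begin{cases}q/4,&y\le\Phi^*,\\ \lambda-4\varepsilon,&y>\Phi^*.\end{cases}$$
If $\Phi>\Phi^*$, the last cell contributes at most $\varepsilon\Phi$ to $\Phi$. So in both ranges Lemma 4.7(c) gives
$$\sum_m(Pf-f)(x^m)\le-(\kappa(\Phi)+\varepsilon)\Phi .$$

A selected cell either keeps its state or takes the mutated one. By (I1), the drift of $f$ at an unsolved cell is therefore at most
$$p\big(Pf-f+pH(f+Qf)\big)\le p(Pf-f)+Cp^2Hf .$$
By (I2), the drift at a solved cell is at most $p^2N\,Qf\le C_1p^2\Phi\sqrt h$. Moreover,
$$C_1p\sum_m\sqrt{h(x^m)}\le C_1\sqrt{\chi pH}\le\varepsilon+C\chi pH .$$
Summing over the cells yields
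$$\Delta\Phi\le p\Phi\,\big(-\kappa(\Phi)+C\chi pH\big).\tag{3}$$

Let $\ell(y)=\int_0^y\frac{d\zeta}{\kappa(\zeta)\max\{\zeta,1\}}$. The integrand is nonincreasing, so $\ell(y')-\ell(y)\le(y'-y)/(\kappa(y)y)$ for $y\ge1$ and $y'\ge0$. Before time $T$ we have $\Phi\ge1$, and (3) gives
$$\Delta(\ell\circ\Phi)\le-p+C\chi p^2H .$$
Also $\ell(\Phi(x_0))\le\ell(k\Phi^*)\le\ln k/(\lambda-4\varepsilon)+Cr$. By (1),
$$\mathbb E[T]\le\frac{\ln k}{p(\lambda-4\varepsilon)}+Crk+C\chi\,\mathbb E\sum_{t<T}pH_t .$$
Lemma 4.6 with $\delta=\varepsilon/(C\chi)$ turns this into
$$(1-\varepsilon)\,\mathbb E[T]\le\frac{k\ln k}{\chi(\lambda-4\varepsilon)}+C\chi^{10}e^{6\chi}rk .$$
Since $\lambda\ge q$ and $\chi^{10}=O(e^\chi)$, the theorem follows. ∎

### 4.4. The Lower Bound

We show that many cells reach a slow part of a plateau, and then bound how fast they leave it. The next lemma, proved in **Appendix A.3**, provides this part.

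**Lemma 4.8.** There are a finite set $\mathcal B$ of unsolved states of an ordinary cell, a function $\varphi$ with values in $[0,1]$ that vanishes outside $\mathcal B$, and a state $z^*$ with $\varphi(z^*)=1$, such that the following hold.

(a) On $\mathcal B$ we have $R\varphi=(1-\lambda')\varphi$ for some $\lambda'\in[0,\lambda+\varepsilon]$.

(b) Some sequence of $j$ mutations, $1\le j\le Cr$, leads from $(1,1,1)$ to $z^*$. None of them raises the loss, and each has probability at least $q_0=1/(2e\cdot18^2)$.

*Proof of Theorem 4.2.* Initially, $\mathbb E[U]=k(2r-s-1)\ge k(r-1)$. A generation lowers $U$ by at most its number of operations, which has mean $\chi$. So (1) gives the first bound.

For the second bound we may assume that $\ln k\ge C_2\chi r$, where $C_2$ is a sufficiently large constant depending on $\varepsilon$. Otherwise that bound is negative once $C_\varepsilon$ is large. In particular, $k$ is large and $p\le1/2$.

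**Phase 1: many cells reach $z^*$.** Draw the selections and operations of all generations in advance, and let $t_0=j\lceil1/p\rceil$. For $m<k$, let $E_m$ be the event that:

- cell $m$ starts at $(1,1,1)$;
- it is selected exactly $j$ times in the first $t_0$ generations, each time alone;
- it receives the mutations of Lemma 4.8(b) in order.

On $E_m$ all these mutations are accepted, so $T>t_0$ and $x^m_{t_0}=z^*$. If $q_1,\dots,q_j$ are their probabilities, then
$$\sigma:=\Pr(E_m)=s^{-3}\binom{t_0}j(p\omega)^j(1-p)^{t_0-j}\prod_{i=1}^jq_i .$$
Using $\binom{t_0}j\ge p^{-j}$ and $(1-p)^{t_0}\ge e^{-4j}$, we get
$$\sigma\ge r^{-3}(\omega q_0e^{-4})^j\ge e^{-C\chi r}\ge k^{-\varepsilon}.$$

For $m\ne m'$, the event $E_m\cap E_{m'}$ uses two disjoint sets of $j$ generations. Each remaining generation selects neither cell, which has probability at most $(1-p)^2$. Thus
$$\Pr(E_m\cap E_{m'})\le\sigma^2(1-p)^{-2j}\le\sigma^2e^{4pj},$$
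where $pj\le(\ln k)/k$. By Chebyshev's inequality, the probability that fewer than $(k-1)\sigma/2$ of the events occur is at most
$$4\Big(\frac1{(k-1)\sigma}+e^{4pj}-1\Big)\le\varepsilon .$$
Put $\Psi=\sum_{m<k}\varphi(x^m)$ and $\tau=\min\{t_0,T\}$. We have shown that
$$\Pr\big(\Psi(x_\tau)\ge k^{1-2\varepsilon}\big)\ge1-\varepsilon .\tag{4}$$

**Phase 2: $\Psi$ decays slowly.** Consider one generation. Suppose that an ordinary cell $m$ with $x^m\in\mathcal B$ is selected, and let $y$ be the outcome of the solitary step determined by its own mutation. Put $\beta_m=\varphi(y)$ if $y$ lies on the plateau of $x^m$, and $\beta_m=0$ otherwise. Define
$$\xi_m=\beta_m\mathbf 1\{\text{quiet for }m\}-\varphi(x^m).$$
For all other cells put $\xi_m=0$, and let $\xi=\sum_m\xi_m$. The next value of $\Psi$ is at least $\Psi+\xi$, which is nonnegative.

Given the selection of such a cell $m$, the variable $\beta_m$ has mean $(1-\lambda')\varphi(x^m)$. It is independent of quietness and of the number $S$ of selected cells. By (I1),
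$$\mathbb E[\xi]\ge-p(\lambda'+pH)\Psi .$$
Since $|\xi_m|\le1$, we have $\xi^2\le S\sum_m|\xi_m|$. Also $|\xi_m|\le\beta_m+\varphi(x^m)$, and the conditional mean of $S$ is at most $2\chi$. Hence $\mathbb E[\xi^2]\le4\chi p\Psi$.

Let $Y=4\chi/\varepsilon$ and $Z=\ln(1+\Psi/Y)$. We have
$$\ln\frac{Y+\Psi+\xi}{Y+\Psi}\ge\frac{\xi}{Y+\Psi+\xi}\ge\frac\xi{Y+\Psi}-\frac{\xi^2}{Y(Y+\Psi)},$$
and so $\Delta Z\ge-p(\lambda+2\varepsilon+pH)$.

For large $C_2$ we have $\ln Y\le\varepsilon\ln k$. Then (4) gives $\mathbb E[Z(x_\tau)]\ge(1-4\varepsilon)\ln k$, while $Z(x_T)=0$. By (1) and Lemma 4.6 with $\delta=\varepsilon$,
$$(1-4\varepsilon)\frac{\ln k}p\le(\lambda+2\varepsilon)\,\mathbb E[T]+\mathbb E\sum_{t<T}pH_t\le(\lambda+3\varepsilon)\,\mathbb E[T]+Ce^{7\chi}rk .$$
As $\lambda\ge q$, this proves the second bound. ∎

## 5. Comparison of the Mutation Operators

Let $s\le r$ and $M\to\infty$. Theorems 4.1 and 4.2 give
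$$\mathbb E[T]=(1\pm o(1))\frac{M\ln M}{\chi\lambda_r}\qquad\text{whenever }\ \chi e^{7\chi}r=o(\ln M).\tag{5}$$
Together with Lemma 3.3, this has the following consequences.

**Corollary 5.1.** Let $s\le r$, $r=o(\ln M)$ and $M\to\infty$.

(a) For $\chi=1$ and the same inner-level mutation, the ratio of the expected runtimes of one-bit and bit-wise mutation tends to $1$.

(b) For $\chi=1$ and local mutation, the leading constant $1/\lambda_r$ lies in $[5.21,5.4]$. If also $r\to\infty$, then $\mathbb E[T]=(27/5\pm o(1))M\ln M$.

(c) For constant $\chi$, global mutation is slower than local mutation by a factor of at least $10/9-o(1)$.

(d) If $r\le\sqrt{\ln M}$, bit-wise mutation with $\chi=\frac1{15}\ln\ln M$ has expected runtime $\Theta(M\ln M/\ln\ln M)$. It is faster than one-bit mutation by a factor of $(1\pm o(1))\chi$.

For (d), note that $\chi e^{7\chi}r\le\chi(\ln M)^{29/30}$. These statements are asymptotic and make no prediction for the instances with $M\le24$ in the experiments of Lv et al. (2025).

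## 6. Conclusion

The (1+1)-ENAS algorithm solves MCC in expected time $\Theta(M(r+\ln M))$. When $r=o(\ln M)$, its leading term is $M\ln M/(\chi\lambda_r)$. In this range, one-bit and standard bit-wise mutation are equally fast to first order, and a larger bit-wise rate is strictly better.

Three questions remain open: 1) the leading constant when $r=\Omega(\ln M)$; 2) the optimal mutation rate, since we have not optimized the factor $e^{7\chi}$; 3) the effect of populations and crossover.

## A. Proofs

We use the Schur test: if a symmetric nonnegative kernel $R$ satisfies $R\psi\le\beta\psi$ for a strictly positive function $\psi$, then $\|R\|\le\beta$.

### A.1. Proof of Lemma 3.3

**Local mutation, lower bound.** Call an operation *improving* if it lowers the loss, and *neutral* if it changes the state but not the loss. Let $\psi(z)=(2/3)^{a+b+c}$. For unsolved $z$, the quantity
$$18\big(1-R\psi(z)/\psi(z)\big)\tag{6}$$
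is a sum over the operations, with these contributions:

| Operation | Improving | Neutral |
|---|---|---|
| Addition | $2$ | $2/3$ |
| Deletion | impossible | $-1$ |
| Modification | $1$ | $0$ |

Rejected and ineffective operations contribute $0$. By Lemma 3.1(c,d), the additions contribute at least $2+4/3=10/3$.

Suppose that deleting $\mathsf X$ is neutral. Adding some type $\mathsf Y$ improves the resulting state, and $\mathsf Y\ne\mathsf X$ because adding $\mathsf X$ returns to $z$. Thus $\mathsf X\to\mathsf Y$ improves $z$. Each neutral deletion is therefore offset by its own improving modification, and (6) is at least $10/3$. The Schur test gives $\lambda_r\ge5/27$.

**Local mutation, upper bound.** Let $\mathcal D=\{a=r-1,\ b\ge r,\ b+c\ge2r\}$, where the loss is $(0,1)$. On $\mathcal D$:

- adding $\mathsf A$ is improving, and the other two additions are neutral;
- deleting $\mathsf A$ is rejected;
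- for $\mathsf X\in\{\mathsf B,\mathsf C\}$, the modification $\mathsf X\to\mathsf A$ is improving exactly when deleting $\mathsf X$ is neutral;
- no other modification is improving.

So (6) equals $10/3$ on $\mathcal D$. The only neutral operation that leaves $\mathcal D$ is $\mathsf B\to\mathsf A$ at states with $b=r<c$, and it preserves $\psi$.

There are $r+i+1$ states in $\mathcal D$ with $b+c=2r+i$, and on them $\psi^2$ is proportional to $(4/9)^i$. The Rayleigh quotient of $\psi\mathbf 1_{\mathcal D}\in\ell^2$ therefore gives
$$\lambda_r\le\frac5{27}+\frac1{18}\cdot\frac{\sum_{i\ge1}(4/9)^i}{\sum_{i\ge0}(r+i+1)(4/9)^i}=\frac5{27}+\frac1{18}\cdot\frac{20}{45r+81}.$$
This is the stated bound.

**Global mutation.** The row sums of $R$ are at most $1-q$, so $\lambda_r\ge q$.

For the upper bound, test with the indicator of $\{r-1\}\times\{L,\dots,2L\}^2$ and let $L\to\infty$. From a uniform state of this set, $b$ and $c$ stay in their range throughout the mutation with probability $1-o(1)$. In that case the solitary step leaves the set only if the mutation ends with $a\ge r$.

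The numbers of operations that try to raise and to lower $a$ are independent $\mathrm{Pois}(2/9)$ variables. Ending with $a\ge r$ requires a raising operation. Since $a\ge1$ initially, it is impossible with exactly one raising operation and at least one lowering operation. Hence
$$\lambda_r\le(1-e^{-2/9})\big(1-\tfrac29e^{-2/9}\big)<0.164<1/6 .\qquad∎$$

### A.2. Proof of Lemma 4.7

Consider first an ordinary cell, and put $\rho=1-\lambda+\varepsilon\in[4/5,1]$. Every entry of $R^L$ is at most $(1-\lambda)^L$. Moving to $\ell^\infty$-distance more than $3L$ in $L$ steps requires more than $3L$ operations. By the Poisson Chernoff bound, this has probability at most $(e^2/27)^L\le(\rho/2)^L$. Therefore
$$\rho^{-L}R^L\mathbf 1\le(6L+1)^3(1-\varepsilon)^L+2^{-L}\le1$$
for some $L$ that depends only on $\varepsilon$.

Let $w=\sum_{i=0}^{L-1}\rho^{-i}R^i\mathbf 1$. Then $1\le w\le\bar w:=L(5/4)^L$, and
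$$Rw=\rho\,(w-\mathbf 1+\rho^{-L}R^L\mathbf 1)\le\rho w .$$
For the last cell, take $w=1$ and $\rho=1-q$. The same inequality holds for its plateau kernel, because $\gamma\ge q$.

Set $\theta_2=2\bar w/\varepsilon$ and $\theta_1=\theta_2\,\mathbb E[\theta_2^{2K}]$. These are finite because $K$ has all exponential moments. Define $f=w\,\theta_1^u\theta_2^v$ on unsolved states and $f=0$ on solved states.

For an unsolved $z$ with loss $(u,v)$, split $Pf(z)$ into three parts.

- Steps that keep the loss contribute at most $\rho f(z)$.
- Steps that keep $u$ and lower $v$ contribute at most $\bar w\,\theta_1^u\theta_2^{v-1}\le\varepsilon f(z)/2$.
- Steps that lower $u$ raise $v$ by at most $2K$. They contribute at most $\bar w\,\theta_1^{u-1}\theta_2^v\,\mathbb E[\theta_2^{2K}]\le\varepsilon f(z)/2$.

Thus $Pf\le(\rho+\varepsilon)f$ on unsolved states, and $Pf=0$ on solved states. This gives (c), since $\lambda\ge q$ and $\varepsilon\le q/8$.

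By Lemma 3.1(b), $f\le\bar w(\theta_1\theta_2)^{2r}$. Also, $K$ operations applied to a state of loss $(u,v)$ produce a state of weight at most $\bar w\,\theta_1^u\theta_2^v(\theta_1\theta_2^2)^K$. Taking expectations gives (b). On solved states the same estimate gives $Q(f^2)\le C$. Cauchy–Schwarz then yields $Qf\le\sqrt{h\,Q(f^2)}\le C\sqrt h$, which is (a). ∎

### A.3. Proof of Lemma 4.8

**The eigenfunction.** Let $D=\lceil5/\varepsilon\rceil$, and let $R_D$ be the part of $R$ contributed by mutations with $K\le D$. The kernel $R-R_D$ is symmetric and nonnegative, with row sums at most $\Pr(K>D)\le1/D$. Its norm is thus at most $1/D$. So some finitely supported $\psi\ge0$ has Rayleigh quotient at least $1-\lambda-2/D$ for $R_D$.

Tile $\mathbb Z^3$ by cubes of side $D^2$ with a uniformly random offset. Two states joined by $R_D$ have $\ell^\infty$-distance at most $D$, so they fall in different cubes with probability at most $3/D$. By averaging, the restriction of $\psi$ to some cube has Rayleigh quotient at least
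$$(1-3/D)(1-\lambda-2/D)\ge1-\lambda-\varepsilon .$$

If a coordinate exceeds $2r+D$ throughout this cube, translate the cube and the function until the minimum of that coordinate is $2r+D$. This preserves $R_D$ on the cube. Indeed, during $D$ operations the coordinate stays at least $2r$, where it blocks no operation and its value does not affect the loss. We may therefore assume that all coordinates in the cube are at most $2r+D+D^2$.

Let $\mathcal B$ be the set of unsolved states in the cube. Since $R\ge R_D$ entrywise, the restriction of $R$ to $\mathcal B$ has largest eigenvalue $1-\lambda'\in[1-\lambda-\varepsilon,1]$. By the Perron–Frobenius theorem, it has a nonnegative eigenvector $\varphi$ for this eigenvalue. Scale $\varphi$ so that its maximum, attained at $z^*=(a^*,b^*,c^*)$, is $1$. This proves (a).

**The location of $z^*$.** We have $1-\lambda'=R\varphi(z^*)\le1-\gamma(z^*)$, so $\gamma(z^*)\le\lambda+\varepsilon$.

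For local mutation, this gives $\gamma(z^*)<2/9$. If $u>0$, adding $\mathsf B$ and adding $\mathsf C$ both lower the loss. If $v>0$ and $b<r$, so do adding $\mathsf A$ and adding $\mathsf B$. Hence $u(z^*)=0$ and $b^*\ge r$.

For global mutation, it gives $\gamma(z^*)<0.18$. In a state with $u>0$, each of the following two disjoint events lowers the loss.

- The mutation contains an addition of $\mathsf B$ or $\mathsf C$, but no deletion of $\mathsf B$ or $\mathsf C$ and no modification into $\mathsf A$. This has probability $(1-e^{-2/9})e^{-1/3}>0.142$.
- The mutation is a single operation, which adds $\mathsf A$ if $a=0$, and is $\mathsf A\to\mathsf B$ or $\mathsf A\to\mathsf C$ if $a>0$. This has probability $1/(9e)>0.040$.

So $u(z^*)=0$ in this case too.

**The path.** In both cases $b^*+c^*\ge2r\ge4$. Put $b'=\min\{b^*,3\}$ and $z'=(0,b',3-b')$. Then $z'\le z^*$ coordinatewise.

With global mutation, one mutation of at most two modifications turns $(1,1,1)$ into $z'$ and lowers $u$. With local mutation, $b'\in\{2,3\}$. We then apply $\mathsf A\to\mathsf B$, followed by $\mathsf C\to\mathsf B$ if $b'=3$, and neither step raises the loss.

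From $z'$, at most $3(2r+D+D^2)$ single additions lead to $z^*$. By Lemma 3.1(d), they do not raise the loss. Each mutation used prescribes at most two operations and has probability at least $q_0$. This proves (b). ∎
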